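# Robust Learning from Batches: Fast Rates Are Not Free if Planted CSPs Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Orlitsky (2021) showed that when a fraction $\beta$ of the data batches is adversarial, piecewise polynomial densities and $k$-interval classifiers can be learned in polynomial time from nearly as few samples as genuine data require. We show that, under a hardness assumption, this fails for two basic special cases: uniform distributions over $k$ intervals, and $k$-interval classifiers with label noise of a fixed rate $0<\eta<1/2$.

Let the batches have size $n$, let $\beta\le 1/5$, and let the accuracy $\epsilon$ exceed $\beta/n$ by a polylogarithmic factor. Then $\tilde{\mathcal O}(k/\epsilon)$ samples suffice for a learner that is either efficient or robust. We prove that a learner that is both needs $\Omega(\beta k/\epsilon^2)$ samples, and we give a filtering algorithm that matches this up to a power of $\log(1/\epsilon)$.

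The lower bound holds as $k\to\infty$, for fixed $\beta$, $n$ and $\epsilon\le c\beta^2$, against an adversary that sees the good batches. It assumes that noisy planted constraint satisfaction problems with pairwise independent constraints are hard at every constant density, for every fixed alphabet and arity.

## 1. Overview

### 1.1. Finding a hole

Consider a distribution that is uniform on $[0,1]$ except for a hole of width $\epsilon$. About $\log(1/\epsilon)/\epsilon$ genuine samples locate the hole, far fewer than the $1/\epsilon^2$ needed to estimate the bias of a coin to within $\epsilon$.

An adversary that controls a fraction $\beta>\epsilon$ of the samples can fill the hole. Batches expose this attack. If each source supplies many samples, all the points in the hole come from a small group of sources, and the learner can notice that.

Now split the hole into $k$ narrow ones. Each receives only a handful of samples, so none looks suspicious alone. The evidence is that one small group of sources accounts for all the samples in all the holes. To use this evidence, the learner must find the group. We show that the adversary can turn this search into a planted constraint satisfaction problem (CSP).

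### 1.2. Robust learning from batches

We use the model of (Qiao & Valiant, 2017). The learner receives a collection $B$ of $m$ batches with $n$ samples each. The good batches, $B_G$, consist of independent samples from an unknown distribution $p$. At most $\beta m$ batches are adversarial. Their contents may depend on $p$ and on the good batches.

Let $\Delta=\beta\sqrt{\ln(1/\beta)/n}$. For small $\beta$ and $n\ge\mathrm{polylog}(1/\beta)$, (Jain & Orlitsky, 2021) gave polynomial-time algorithms that learn $k$-piece histograms in total variation (TV) distance, and $k$-interval classifiers in excess loss. They reach any accuracy $\epsilon=\Omega(\Delta)$ with $\tilde{\mathcal O}(k/\epsilon^2)$ samples. Genuine data require $\Omega(k/\epsilon^2)$ samples in the worst case, so for these classes robustness is nearly free.

### 1.3. Problems with fast rates

That comparison rests on worst cases in which even genuine data are hard to learn from. We study two special cases where $\tilde{\mathcal O}(k/\epsilon)$ genuine samples suffice.

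**The density problem.** The distribution $p$ is uniform over a union of at most $k$ subintervals of $[0,1]$. The loss is TV distance.

**The classification problem.** Let $\mathcal H_k$ be the family of classifiers $[0,1]\to\{-1,1\}$ whose positive region is a union of at most $k$ intervals. The observation $X$ has an arbitrary distribution. Its label is $h^*(X)$ for some $h^*\in\mathcal H_k$, flipped with probability $\eta(X)\le\eta<1/2$. The loss is the excess error probability over $h^*$. This is the standard bounded-noise setting for fast rates (Massart & Nédélec, 2006).

### 1.4. Overview of results and applications

Fix $0<\eta<1/2$, $\beta\le1/5$, $n$ and $\epsilon$, with
$$(\beta/n)\,\mathrm{polylog}(1/\epsilon)\le\epsilon\le c\beta^2,$$
and let $k$ grow. Both problems have the following sample complexities, where the tilde hides powers of $\log(1/\epsilon)$ only.

| Data | Running time | Samples |
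|---|---|---|
| genuine | polynomial | $\tilde{\mathcal O}(k/\epsilon)$ |
| adversarial batches | unlimited | $\tilde{\mathcal O}(k/\epsilon)$ |
| adversarial batches | polynomial | $\tilde\Theta(\beta k/\epsilon^2)$ |

The lower bound in the last row is our main result, and it assumes the hypothesis in Section 2.1. All upper bounds are unconditional.

In this range, the results determine how far the guarantees of (Jain & Orlitsky, 2021) can be improved for the two problems. Their accuracy limit of about $\beta/\sqrt n$ can be lowered efficiently to about $\beta/n$. Their sample size can be lowered efficiently by a factor of about $\beta$, and no further. For constant $\beta$, an efficient robust learner must therefore use about $k/\epsilon^2$ samples, although about $k/\epsilon$ contain the answer.

### 1.5. Other related works

Efficient learning from adversarial batches was developed in (Jain & Orlitsky, 2019; 2020; Chen *et al.*, 2019; 2020). The closest lower bound we know is the statistical-query bound of (Kamath *et al.*, 2026). It concerns the factor $\sqrt{\log(1/\beta)}$ in the attainable accuracy for general discrete distributions. Ours is a polynomial gap in the number of samples, at accuracies that efficient learners can attain.

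Gaps between $k$ and $k^2$ samples are known for robust sparse mean estimation (Diakonikolas *et al.*, 2017; Brennan & Bresler, 2020). A statistical-query gap between $1/\epsilon$ and $1/\epsilon^2$ is known for high-dimensional halfspaces with label noise (Diakonikolas *et al.*, 2023). Our problems are one-dimensional, and have no gap without the adversary. Random CSPs were used to prove tradeoffs between time and samples in (Daniely *et al.*, 2013).

Our adversary offsets a few heavily clustered cells by making the other cells unusually regular. Similar cancellations of second moments appear in the point process of (Baddeley & Silverman, 1984) and in the perturbations of sparse PCA in (d'Orsi *et al.*, 2020). Here the cancellation must be exact for every observed cell count, while the good samples remain exactly independent. We borrow the word "quiet" from (Krzakala & Zdeborová, 2009).

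The upper bounds use known tools: resilience (Steinhardt *et al.*, 2017), filtering (Diakonikolas *et al.*, 2016), the semidefinite relaxation of (Jain & Orlitsky, 2021), a passage from discrepancy to spectral bounds in the manner of (Bilu & Linial, 2006), and the rounding of (Nesterov, 1998).

### 1.6. Organization of the paper

Section 2 states the results and derives the applications. Section 3 proves the lower bound, and Section 4 gives the algorithms. The appendix contains the low-degree calculation and the algorithm for noiseless labels.

## 2. Main techniques, results, and applications

A learner knows $k,\beta,\eta$ and must succeed with probability at least $3/4$. A polynomial-time learner may output any density or classifier that can be evaluated in polynomial time. Parameters are rational, and we ignore the exponentially small errors caused by sampling with finitely many bits.

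### 2.1. The hardness assumption

A distribution $\mu$ on $\mathbb Z_q^L$ is *pairwise uniform* if every two coordinates are independent and uniform. Given a hidden $x\in\mathbb Z_q^m$, a *planted constraint* is a pair $(v,s)$, where $v$ is uniform in $[m]^L$ and
$$s=x_v-e,\qquad x_v=(x_{v_1},\dots,x_{v_L}),\qquad e\sim\mu .$$
A *null constraint* is a uniformly random pair $(v,s)$. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

**Hypothesis (planted CSP).** *Fix $q,L,C$ and a pairwise uniform $\mu$ with full support. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $Cm$ independent planted constraints, with a common uniform $x$, from $Cm$ independent null constraints.*

This is a planted, general-alphabet form of the hardness conjectures studied in (Barak *et al.*, 2013; Feldman *et al.*, 2015). Full support supplies the noise that defeats Gaussian elimination. For binary alphabets, statistical algorithms need nearly $m^{3/2}$ constraints (Feldman *et al.*, 2015). At constant density, sum-of-squares refutation of the corresponding random CSPs needs linear degree (Kothari *et al.*, 2017).

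The simplest case is noisy 3XOR. We use larger alphabets and arities, and do not know how to derive those cases from 3XOR.

### 2.2. Lower bounds

**Theorem 1.** *Assume the planted CSP hypothesis. Consider the density problem, or the classification problem with $0<\eta<1/2$. There is a constant $c>0$, absolute in the first case and depending only on $\eta$ in the second, with the following property. Fix $0<\beta<1/2$, $n\ge1/\beta$ and $0<\epsilon\le c\beta^2$. For all large $k$, every polynomial-time learner that achieves loss $\epsilon$ uses more than*
$$c\,\beta k/\epsilon^2$$
*samples. This holds even if every label is flipped with the same known probability $\eta$. It also holds if TV distance is replaced by the smaller squared Hellinger distance.*

To see where the bound comes from, divide $[0,1]$ into about $k/\epsilon$ cells, of which a fraction about $\epsilon$ are holes. Give each cell about $\lambda$ samples, and view it as a constraint on the batches that supplied them.

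In a hole, all $\lambda$ samples are adversarial. The holes therefore add about $\epsilon\lambda^2$ to the variance of a cell's adversarial count. Honest sampling would give this count variance about $\beta\lambda$, and the adversary can remove a constant fraction of that variance in the other cells. The two effects cancel when $\lambda\approx\beta/\epsilon$, which corresponds to $\beta k/\epsilon^2$ samples in total. If the cancellation is exact, the constraints are pairwise independent.

The hypothesis concerns fixed arity, so Theorem 1 fixes $n$ and $\epsilon$. The next theorem gives evidence for the same bound when they vary polynomially with $k$.

**Theorem 2.** *Let $c$ be as in Theorem 1. Let $\beta,n,\epsilon$ satisfy its conditions but depend on $k$, with $n,1/\epsilon\le k^{1/20}$. The following hold unconditionally for the testing problem of Section 3.2.*

*(a) A polynomial-time learner that achieves loss $\epsilon$ with at most $c\beta k/\epsilon^2$ samples yields a polynomial-time test with advantage at least $1/8-o(1)$.*

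*(b) For every function of degree at most $k^{1/6}$, as defined in Appendix A, the planted and null means differ by $o(1)$ null standard deviations.*

Part (b) is the usual low-degree criterion (Kunisky *et al.*, 2019). It does not itself rule out all efficient algorithms.

### 2.3. Estimation in relative $\mathcal A_k$ distance

Let $\mathcal A_k$ be the collection of unions of at most $k$ intervals. Fast rates require small sets to be estimated more accurately than large ones, so we use the distance
$$d_k(p,p')=\sup_{S\in\mathcal A_k}\Big|\sqrt{p(S)}-\sqrt{p'(S)}\Big|.$$
For $k\le mn$, let $\ell=\ln(emn/k)$ and
$$\xi_0=\ell\Big(\frac k{mn}+\frac\beta n\Big),\qquad 
\xi_1=\ell^4\Big(\sqrt{\frac{\beta k}{mn}}+\frac k{mn}+\frac\beta n\Big).$$

**Theorem 3.** *Let $0\le\beta\le1/5$ and $k\le mn$, and let $p$ be any real distribution. Each of the following holds with probability at least $0.9$.*

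*(a) An exponential-time algorithm finds $B'\subseteq B$ whose empirical distribution $\bar p_{B'}$ satisfies $d_k(\bar p_{B'},p)^2=\mathcal O(\xi_0)$.*

*(b) A polynomial-time algorithm finds $B'\subseteq B$ with $d_k(\bar p_{B'},p)^2=\mathcal O(\xi_1)$.*

### 2.4. Applications to density estimation and classification

**Theorem 4.** *Let $0\le\beta\le1/5$ and $k\le mn$. Both problems can be solved with loss $\mathcal O(\xi_0)$ in exponential time, and with loss $\mathcal O(\xi_1)$ in polynomial time. For classification, the constants depend on $\eta$. If $\eta=0$, a polynomial-time algorithm finds a classifier in $\mathcal H_{3k+1}$ with loss $\mathcal O(\xi_0)$.*

The last statement shows that the classification lower bound needs $\eta>0$. We prove it in Appendix B.

*Proof of the other statements.* Assume $9k\le mn$, as the bounds are otherwise trivial. For classification, place the two labeled copies of $[0,1]$ side by side on the line. Theorem 3 gives an empirical distribution $\hat p$ with $d_{4k}(\hat p,p)^2\le\xi$, where $\xi$ is a known multiple of $\xi_0$ or $\xi_1$. We may assume $\xi<1/4$.

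For the density problem, let $U$ be the support of $p$. By dynamic programming, find a shortest $\hat U\in\mathcal A_k$ with $\hat p(\hat U^c)\le\xi$. Since $p(U^c)=0$, the set $U$ is feasible, so $|\hat U|\le|U|$. The TV distance between the uniform distributions on $U$ and $\hat U$ is then
$$1-|U\cap\hat U|/|U|=p(\hat U^c)\le4\xi .$$

For classification, find $\hat h\in\mathcal H_k$ with the smallest error under $\hat p$, again by dynamic programming. Among labeled points where $\hat h\ne h^*$, let $E_+$ be those whose label agrees with $h^*$, and let $E_-$ be the rest. Both sets are in $\mathcal A_{4k}$, and $\hat p(E_+)\le\hat p(E_-)$. Hence
$$\sqrt{p(E_+)}\le\sqrt{p(E_-)}+2\sqrt\xi\le\sqrt{\tfrac\eta{1-\eta}\,p(E_+)}+2\sqrt\xi .$$
The excess loss is at most $p(E_+)$, which is therefore $\mathcal O(\xi)$. ∎

## 3. Two reductions for the lower bound

Throughout this section, let $q=\lceil2/\beta\rceil$, $\alpha=1/q$ and $\bar\alpha=1-\alpha$. Then $0.4\beta\le\alpha\le\beta/2$.

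### 3.1. Quiet cell counts

Describe a cell by its numbers $(g,a)$ of good and adversarial samples. We call the set $\{g+a=N\}$ *line $N$*. Let $t_N=\bar\alpha N+\alpha$. For a measure $P$ on pairs of nonnegative integers, define
$$F_N(P)=\sum_{g+a=N}P(g,a)\,(g-\bar\alpha N),\qquad 
F'_N(P)=\sum_{g+a=N}P(g,a)\,g\,(g-t_N).$$
Call $P$ *quiet* if both quantities vanish for every $N$. Equivalently,
$$\mathbb E[g\mid N]=\bar\alpha N,\qquad \mathbb E[g(g-1)\mid N]=\bar\alpha^2N(N-1).$$
Thus, if the $N$ samples of a quiet cell are listed in random order, the events that they are adversarial are pairwise independent, and each has probability $\alpha$.

Honest sampling gives the law $P_0=\mathrm{Poi}(\bar\alpha\lambda)\times\mathrm{Poi}(\alpha\lambda)$. It is binomial on each line, and hence quiet. The next lemma makes room for holes without changing the law of the good count in the other cells.

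**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $\lambda\ge C_0/\alpha$ and $0<\sigma\le c_0\alpha/\lambda$. There are distributions $Q$ and $R$ on pairs $(g,a)$ such that:*

1. *Under $Q$, $g\sim\mathrm{Poi}(\bar\alpha\lambda)$. Under $R$, $g=0$.*
2. *The measure $Q+\sigma R$ is quiet, and equals $P_0$ on all lines $N>2\lambda$.*
3. *$Q\ge0.9P_0$ pointwise, and the mass of $Q+\sigma R$ on each line is at most $1.2$ times that of $P_0$.*

*Proof.* For real $t\ge1$, let $\rho_t$ be the distribution on $\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$. The function $\psi(t)=\sum_g\rho_t(g)/g$ interpolates $1/t$ linearly between integers, so
$$1/t\le\psi(t)\le1/t+2/t^3. \tag{1}$$

*The moves.* Let $J=\lceil4\sqrt{\alpha\lambda}\rceil$ and $w=\delta/\sqrt\alpha$, where $\delta>0$ is small. Starting from $P_0$, perform one move for each pair of integers $(N,j)$ with
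$$\lambda\le N\le\lambda+\sqrt\lambda,\qquad J\le|j|\le2J .$$
For each $g$ in the support of $\rho_{t_{N+j}}$, the move withdraws mass $w\,\rho_{t_{N+j}}(g)/g$ from $(g,N-g)$ and deposits it at $(g,N+j-g)$. Let $Q$ be the result. No move changes $g$, so $Q$ has the required marginal.

Every point involved satisfies
$$g=\bar\alpha\lambda+\mathcal O(\sqrt\lambda),\qquad a=\alpha\lambda+\mathcal O(\sqrt{\alpha\lambda}).$$
For large $C_0$, these points have positive coordinates and lie on lines $N\le2\lambda$. By Stirling's formula, $P_0$ gives each such point mass $\Omega(1/(\lambda\sqrt\alpha))$, and gives its line mass $\Omega(1/\sqrt\lambda)$.

*Effect on $F'$.* A deposit leaves $F'_{N+j}$ unchanged, since $\rho_{t_{N+j}}$ has mean $t_{N+j}$. A withdrawal changes $F'_N$ by $-w(t_{N+j}-t_N)=-w\bar\alpha j$. This cancels between $j$ and $-j$. Hence $F'_N(Q)=0$ for all $N$.

*Effect on $F$.* With $t=t_{N+j}$, a deposit changes $F_{N+j}$ by $w\big(1-(t-\alpha)\psi(t)\big)$. By (1), this lies between $w(\alpha/t-2/t^2)$ and $w\alpha/t$. As $\alpha\lambda\ge C_0$, it is positive and of order $w\alpha/\lambda$.

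With $t=t_N$ and $u=\bar\alpha j$, the withdrawals for $j$ and $-j$ together change $F_N$ by
$$w\Big((t-\alpha)\big(\psi(t+u)+\psi(t-u)\big)-2\Big)
=2w\,\frac{u^2-\alpha t}{t^2-u^2}+\mathcal O(w/\lambda^2).$$
The error term is nonnegative by (1). Since $4\alpha\lambda\le u^2=\mathcal O(\alpha\lambda)$ and $t\le2\lambda$, this change is also positive and of order $w\alpha/\lambda$.

*Adding the holes.* We have shown that $F_N(Q)\ge0$ for all $N$. Add mass $F_N(Q)/(\bar\alpha N)$ at $(0,N)$ on each affected line. This makes $F_N$ zero and leaves $F'_N$ unchanged, so the resulting measure is quiet.

There are $\Theta(\lambda\sqrt\alpha)$ moves. The total added mass is therefore
$$\Theta\big(\lambda\sqrt\alpha\cdot w\alpha/\lambda^2\big)=\Theta(\delta\alpha/\lambda),$$
and it is linear in $\delta$.

*Size of the changes.* At most five moves withdraw from any one point, because consecutive values of $t_N$ differ by $\bar\alpha\ge1/2$. Each point thus loses $\mathcal O(\delta/(\lambda\sqrt\alpha))$. Each line is involved in $\mathcal O(J)$ moves, and gains $\mathcal O(Jw/\lambda)=\mathcal O(\delta/\sqrt\lambda)$, including the mass at $(0,N)$. Comparing with $P_0$ gives property 3 whenever $\delta$ is below an absolute constant.

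For small $c_0$, we can choose such a $\delta$ so that the added mass is exactly $\sigma$. Call the added measure $\sigma R$. ∎

Let $P=(Q+\sigma R)/(1+\sigma)$, and let $W$ be the law of $N=g+a$ under $P$. Let $P_{\rm bin}$ be the distribution that draws $N\sim W$ and then $a\sim\mathrm{Bin}(N,\alpha)$. Property 3 gives $Q/(1+\sigma)\ge\frac34P_{\rm bin}$. Therefore
$$P':=2P-P_{\rm bin}=\Big(\frac{2Q}{1+\sigma}-P_{\rm bin}\Big)+\frac{2\sigma}{1+\sigma}R \tag{2}$$
is a distribution, and its first term is at least $\frac12P_{\rm bin}$. The distribution $P'$ is quiet, and its total $N$ has law $W$. It has full support on every line, and it is binomial on lines $N>2\lambda$.

### 3.2. From a learner to a test

Let $K=8$ for the density problem, and $K=1/(\eta(1-2\eta))$ for classification. Set
$$\sigma=100K\epsilon,\qquad \lambda=c_0\alpha/\sigma,\qquad D=\lfloor k/(2\sigma)\rfloor .$$
Let $m$ be the largest multiple of $q$ that is at most $\lambda D/(16n)$.

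For small $c$, the condition $\epsilon\le c\beta^2$ gives $\sigma\le0.01$ and $\lambda\ge C_0/\alpha$, so Lemma 5 applies. In the settings of Theorems 1 and 2, for large $k$ we also have
$$mn\ge\frac{c_0\alpha k}{64\sigma^2}\ge\frac{c\beta k}{\epsilon^2}.$$

**The testing problem.** The input consists of $D$ tuples with entries in $[m]$. Their lengths are independent with law $W$.

- In the *null* case, all entries are independent and uniform.
- In the *planted* case, there is a hidden, uniformly random set $B_0\subset[m]$ of size $\alpha m$. Each tuple independently draws $(g,a)\sim P'$. It then lists, in random order, $g$ independent uniform elements of $[m]\setminus B_0$ and $a$ independent uniform elements of $B_0$.

**Lemma 6.** *Suppose a polynomial-time learner achieves loss $\epsilon$ from $m'\le m$ batches. Then a polynomial-time test accepts null inputs with probability $e^{-\Omega(k)}$, and accepts planted inputs with probability at least $1/8-o(1)$ for every value of $B_0$.*

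*Proof.* Divide $[0,1]$ into equal cells $I_1,\dots,I_D$. The test has five steps.

1. Toss a fair coin for each tuple. On tails, replace its entries by fresh uniform ones, keeping its length.
2. For each entry $b$ of tuple $j$, add a uniform point of $I_j$ to batch $b$.

   For classification, label these points $-1$. Also add to every batch, in every cell, independent Poisson numbers of uniform points labeled $+1$ and $-1$, with respective means
   $$\frac\lambda m\cdot\frac{\eta(1-\eta)}{1-2\eta}\qquad\text{and}\qquad\frac\lambda m\cdot\frac{\eta^2}{1-2\eta}.$$
3. Shuffle each batch and keep its first $n$ points, padding it arbitrarily if it is short. Run the learner, within its time bound, on $m'$ randomly chosen batches.
4. Evaluate the output at one uniform point in each cell. Let $\hat Z$ be the set of cells where the density is below $1/4$, or where the predicted label is $+1$.
5. Accept if $|\hat Z|\ge\sigma D/2$ and at least $3/4$ of the cells in $\hat Z$ had heads.

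*Null case.* The tuples after step 1 are independent of the coins, and so is $\hat Z$. By Hoeffding's inequality, the test accepts with probability at most $e^{-\sigma D/16}=e^{-\Omega(k)}$.

*Planted case: the holes.* Call a cell a *hole* if its coin shows heads and its counts were drawn from the second term of (2). Let $Z$ be the set of holes. Cells are holes independently, with probability $\sigma/(1+\sigma)$. Hence $0.9\sigma D\le|Z|\le k-1$ with probability $1-o(1)$. Condition on such a $Z$.

For any other cell, the counts after step 1 have law proportional to
$$\frac12\Big(\frac{2Q}{1+\sigma}-P_{\rm bin}\Big)+\frac12P_{\rm bin}=\frac Q{1+\sigma}.$$
Its count $g$ is therefore $\mathrm{Poi}(\bar\alpha\lambda)$. These $g$ entries are spread uniformly over the $\bar\alpha m$ batches outside $B_0$. By Poisson splitting, each such batch appears in each non-hole tuple an independent $\mathrm{Poi}(\lambda/m)$ number of times. It never appears in a hole.

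*The target distribution.* After step 2, the batches outside $B_0$ are thus independent Poisson samples from a common distribution $p$. In the density problem, $p$ is uniform outside the holes, so its support has at most $k$ intervals.

In the classification problem, the ratio of positive to negative intensity is $(1-\eta):\eta$ in the holes and $\eta:(1-\eta)$ elsewhere. So $h^*$ is positive exactly on the holes, and each label is flipped with probability $\eta$. The density of $X$ in the holes is $\eta/(1-\eta)$ times its value elsewhere, and hence is at least $\eta$ everywhere.

*The input is valid.* A batch outside $B_0$ has Poisson size with mean at least $\lambda D/(2m)\ge8n$. By Chebyshev's inequality, it is short with probability at most $8/(49n)\le\beta/6$.

Regard the short batches and those in $B_0$ as adversarial. Their expected fraction among the $m'$ chosen batches is at most $2\beta/3$. By Markov's inequality, the fraction is at most $\beta$ with probability at least $1/3$.

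This event depends only on which batches are chosen and on the sizes of those outside $B_0$. Given this information, each good batch contains $n$ independent samples from $p$, independently of the others. The conditional law of the remaining batches, given the good ones, defines an admissible adversary. The learner therefore succeeds with probability at least $3/4$.

*A successful learner finds the holes.* Consider the points $x$ at which the rule in step 4 misjudges whether $x$ lies in a hole. When the learner succeeds, these points have total length at most $K\epsilon$.

- For densities, $(\sqrt{\hat p(x)}-\sqrt{p(x)})^2\ge1/4$ at each such point. The squared Hellinger distance $\frac12\int(\sqrt{\hat p}-\sqrt p)^2$ is at most the TV distance, so it is at most $\epsilon$ under either loss.
- For classification, each unit of such length costs at least $\eta(1-2\eta)$ in excess loss.

By Markov's inequality, with probability at least $1/2$,
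$$|\hat Z\,\triangle\, Z|\le2K\epsilon D=\sigma D/50\le|Z|/45 .$$
Every hole had heads, so the test then accepts. The overall acceptance probability is at least $\frac13\cdot\frac34\cdot\frac12-o(1)$. ∎

Lemma 6 also proves Theorem 2(a).

### 3.3. From a planted CSP to the testing problem

*Proof of Theorem 1.* For $1\le N\le2\lambda$, define a distribution $\mu_N$ on $\mathbb Z_q^N$ as follows. Draw $(g,a)$ from $P'$ conditioned on line $N$. Put zeros in $a$ random positions, and independent uniform nonzero symbols in the others.

Since $P'$ is quiet and $\alpha=1/q$, the coordinates of $\mu_N$ are uniform and pairwise independent. Also, $\mu_N$ has full support. The product $\mu=\prod_N\mu_N$ has the same properties. Its arity $L$ does not depend on $k$, and $D=\mathcal O(m)$. We may therefore apply the hypothesis to $\mu$, with a constant $C$ such that $Cm\ge2q^LD$.

Given a CSP instance, keep the constraints with $s=0$, and reject if fewer than $D$ remain. For each $j\le D$, draw $N\sim W$. If $1\le N\le2\lambda$, let tuple $j$ be the block of the $j$th kept constraint that corresponds to $\mu_N$. Otherwise, let it consist of $N$ fresh uniform entries. Run the test of Lemma 6.

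A null instance yields a null input. Now suppose the instance is planted and $x$ is *balanced*, meaning that each symbol occurs $m/q$ times. Then $x_v$ is uniform, so each constraint is kept with probability $q^{-L}$. Enough constraints remain with probability $1-o(1)$. In a kept constraint, $x_v\sim\mu$, and $v$ is uniform given $x_v$. The tuples therefore have exactly the planted law, with $B_0=x^{-1}(0)$.

To remove the balance condition, repeat the procedure $m^q$ times on the same instance. In each repetition, draw a uniform $y\in\mathbb Z_q^m$ and replace every original constraint $(v,s)$ by $(v,s+y_v)$. This preserves the null law, and replaces $x$ by $x+y$ in the planted law. Accept if any repetition accepts.

Since $m=\Theta(k)$, a null instance is accepted with probability at most $m^qe^{-\Omega(k)}=o(1)$.

A uniform vector is balanced with probability at least $(m+1)^{-(q-1)}$, as the balanced type is the most likely one. So with probability $1-o(1)$, some $x+y$ is balanced. The first such repetition is selected independently of the variables $v$ and $e$ in the constraints, and it accepts with probability at least $1/8-o(1)$.

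Each $m$ arises from $\mathcal O(1)$ values of $k$, and the test can try them all. A learner that used at most $c\beta k/\epsilon^2$ samples for infinitely many $k$ would thus contradict the hypothesis. ∎

## 4. Filtering algorithm for relative $\mathcal A_k$ distance

### 4.1. Properties of good batches

Let $X(H,S)$ be the number of samples that the batches in $H$ place in $S$. We break ties between samples with independent uniform tags and use the lexicographic order. This does not change the VC dimension of $\mathcal A_k$.

**Lemma 7.** *With probability at least $0.99$, the following holds for all $H\subseteq B_G$, all integers $k\le s\le mn$, and all $S\in\mathcal A_s$. With $h=|H|$ and $h_0=\min(h,|B_G|-h)$,*
$$|X(H,S)-hn\,p(S)|=\mathcal O\Big(\sqrt{hn\,p(S)\,(h_0+s)\ell}+(h_0+s)\ell\Big).$$

*Proof.* We use the relative VC inequality (Vapnik & Chervonenkis, 1974; Anthony & Shawe-Taylor, 1993). Take $N$ independent samples and a set family with growth function $\Pi$, and let $\Gamma=\ln(8\Pi(2N)/\delta)$. With probability at least $1-\delta$, the count of every set $S$ in the family is within $\mathcal O(\sqrt{Np(S)\Gamma}+\Gamma)$ of $Np(S)$.

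The family $\mathcal A_s$ has VC dimension $2s$, so $\ln\Pi(2hn)\le2s\ell$. Also $\ln\binom{|B_G|}h\le(h_0+k)\ell$, because $t\ln(emn/t)$ increases on $(0,mn]$. Apply the inequality with
$$\delta=\frac{e^{-h_0-s}}{200\binom{|B_G|}h},$$
and take a union bound over $H$ and $s$. ∎

We assume this event from now on. For $x,y\ge0$,
$$|x-y|\le\sqrt{y\xi}+\xi\quad\Longrightarrow\quad|\sqrt x-\sqrt y|\le2\sqrt\xi. \tag{3}$$
Indeed, $u=|\sqrt x-\sqrt y|$ satisfies $|x-y|\ge u(u+\sqrt y)/2$.

Call $G\subseteq B_G$ *large* if $|B_G\setminus G|\le3\beta m$. A large $G$ has at least $m/5$ batches. Lemma 7 and (3) give, for an absolute constant $C_1$,
$$d_k(\bar p_G,p)\le C_1\sqrt{\xi_0}\qquad\text{for every large }G. \tag{4}$$

*Proof of Theorem 3(a).* Search for a collection $B'$ of at least $(1-\beta)m$ batches such that deleting any set of at most $\beta m$ of them moves the empirical distribution by at most $2C_1\sqrt{\xi_0}$ in $d_k$. By (4), $B_G$ qualifies.

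For any qualifying $B'$, the collection $B'\cap B_G$ is large, and it is obtained from $B'$ by at most $\beta m$ deletions. Hence $d_k(\bar p_{B'},p)\le3C_1\sqrt{\xi_0}$. ∎

### 4.2. The filtering algorithm

Let $r=\max\{1,\lceil\sqrt{\beta mn/k}\rceil\}$. Given a collection $B'$, partition the line into consecutive cells that each contain $r$ of its samples, except that the last may contain fewer. Let $X_b$ be the vector of cell counts of batch $b$, and let $\bar X_H$ be the average of these vectors over $H$. Define
$$\mathcal M=\{M\succeq0:\ \operatorname{tr}M\le1,\ M_{jj}\le1/k\ \text{for all }j\}.$$
Writing $\|z\|_M^2=z^\top Mz$, let
$$T_M(H)=\sum_{\{b,b'\}\subseteq H}\|X_b-X_{b'}\|_M^2=|H|\sum_{b\in H}\|X_b-\bar X_H\|_M^2 .$$

**Lemma 8.** *Let $\Lambda=C_2(n+r)\ell^4$ for a large absolute constant $C_2$. If $G=B'\cap B_G$ is large, then $T_M(G)\le m\Lambda$ for every $M\in\mathcal M$.*

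*Proof.* Let $Y$ be the matrix with rows $X_b-\bar X_G$, for $b\in G$. We bound $Y$ first on pairs of sets, then on vectors, and finally on $\mathcal M$.

*Sets.* Let $S$ be a set of cells, identified with its union, and let $s=\max(|S|,k)$. Then $s\le\min(mn,2mn/r)$ and $X(G,S)\le sr$. Lemma 7, applied to $G$, gives
$$mn\,p(S)=\mathcal O\big(sr+(m+s)\ell\big).$$
Now apply Lemma 7 to a set $H\subseteq G$ of size $h$. Using the last bound and $r(h+s)/m\le r+2n$, we get
$$|X(H,S)-hn\,p(S)|=\mathcal O\Big(\sqrt{hs(n+r)\ell}+(h+s)\ell\Big).$$
The right side divided by $h$ decreases in $h$. The same bound therefore holds for the absolute value of
$$\mathbf 1_H^\top Y\mathbf 1_S=X(H,S)-\tfrac h{|G|}X(G,S).$$
This absolute value is also at most $\min(hn,sr)$. Considering $h\le s$ and $s\le h$ separately shows that
$$\min\{(h+s)\ell,\ hn,\ sr\}\le\sqrt{2hs(n+r)\ell}.$$
Hence, for some $\kappa$ with $n\le\kappa^2=\mathcal O((n+r)\ell)$,
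$$|\mathbf 1_H^\top Y\mathbf 1_S|\le\kappa\sqrt{hs}.$$

*Vectors.* It follows that the $h$th largest positive entry of $Y\mathbf 1_S$ is at most $\min(n,\kappa\sqrt{s/h})$. The negative entries obey the same bound in magnitude. Thus
$$\|Y\mathbf 1_S\|_2^2\le2\int_0^m\min(n^2,\kappa^2s/h)\,dh\le2\kappa^2s\ell .$$
Let $\|v\|_2\le1$ and $\|v\|_\infty\le k^{-1/2}$, and write
$$v=\int_0^{k^{-1/2}}\big(\mathbf 1_{\{v>t\}}-\mathbf 1_{\{v<-t\}}\big)\,dt .$$
Both level sets have $s\le\min(mn,t^{-2})$. Therefore
$$\|Yv\|_2\le2\kappa\sqrt{2\ell}\int_0^{k^{-1/2}}\min(\sqrt{mn},1/t)\,dt\le\sqrt8\,\kappa\,\ell^{3/2}.$$

*Matrices.* Given $M\in\mathcal M$, draw $z\sim\mathcal N(0,M)$ and let $v_j=\sqrt{M_{jj}}\,\mathrm{sign}(z_j)$. This vector satisfies both norm conditions. The arcsine formula and the Schur product theorem give $\mathbb E\,vv^\top\succeq\frac2\pi M$. Hence
$$T_M(G)\le\tfrac\pi2\,m\,\mathbb E\|Yv\|_2^2\le4\pi m\kappa^2\ell^3\le m\Lambda .\qquad∎$$

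**The algorithm.** Start with $B'=B$ and repeat the following steps.

1. Rebuild the cells from the samples of $B'$.
2. By semidefinite programming, either find $M\in\mathcal M$ with $T_M(B')\ge100m\Lambda$, or certify that $T_M(B')\le101m\Lambda$ for all $M\in\mathcal M$. In the second case, return $B'$.
3. Choose a pair $\{b,b'\}\subseteq B'$ with probability proportional to $\|X_b-X_{b'}\|_M^2$, and delete both batches.

Rebuilding the cells is what gives a relative guarantee. It ensures that the error on a set depends on its remaining mass, and not on adversarial mass that has already been deleted.

*Proof of Theorem 3(b).* Call a round *wasted* if it deletes two good batches. At most $\beta m$ rounds are not wasted. As long as at most $\beta m$ rounds have been wasted, $B'\cap B_G$ is large. Lemma 8 then shows that the next round is wasted with probability at most $1/100$.

Stop the analysis if more than $\beta m$ rounds are wasted. The expected number of wasted rounds up to this stop, or to termination, is at most $\beta m/99$. By Markov's inequality, with probability at least $98/99$ the algorithm terminates with $G=B'\cap B_G$ large.

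At termination, let $S$ be a set of cells and $s=\max(|S|,k)$. Since $\mathbf 1_S\mathbf 1_S^\top/s\in\mathcal M$ and $|B'|\ge m/5$,
$$\sum_{b\in B'}\langle X_b-\bar X_{B'},\mathbf 1_S\rangle^2\le505\Lambda s .$$
These deviations sum to zero over $B'$, and $|B'\setminus G|\le\beta m$. By the Cauchy–Schwarz inequality,
$$n|G|\cdot|\bar p_G(S)-\bar p_{B'}(S)|\le\sqrt{505\,\beta m\Lambda s}.$$
Substituting $s\le k+mn\,\bar p_{B'}(S)/r$ gives
$$|\bar p_G(S)-\bar p_{B'}(S)|=\mathcal O\bigg(\sqrt{\frac{\beta\Lambda}{nr}\Big(\bar p_{B'}(S)+\frac{kr}{mn}\Big)}\bigg).$$
By the choice of $r$, both $\beta\Lambda/(nr)$ and $kr/(mn)$ are $\mathcal O(\xi_1)$.

Any $S\in\mathcal A_k$ differs from the union of the cells it contains by at most $2kr$ samples of $B'$. So for every $S\in\mathcal A_k$,
$$|\bar p_G(S)-\bar p_{B'}(S)|=\mathcal O\Big(\sqrt{\bar p_{B'}(S)\,\xi_1}+\xi_1\Big).$$
The theorem follows from (3), (4), and the triangle inequality. ∎

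## References

Anthony, M., & Shawe-Taylor, J. 1993. A result of Vapnik with applications. *Discrete Applied Mathematics*.

Baddeley, A., & Silverman, B. 1984. A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics*.

Barak, B., Kindler, G., & Steurer, D. 2013. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*.

Bilu, Y., & Linial, N. 2006. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*.

Brennan, M., & Bresler, G. 2020. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Chen, S., Li, J., & Moitra, A. 2019. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.

Chen, S., Li, J., & Moitra, A. 2020. Learning structured distributions from untrusted batches: Faster and simpler. arXiv:2002.10435.

Daniely, A., Linial, N., & Shalev-Shwartz, S. 2013. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.

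Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., & Stewart, A. 2016. Robust estimators in high dimensions without the computational intractability. *FOCS*.

Diakonikolas, I., Kane, D., & Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P., & Zarifis, N. 2023. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*.

d'Orsi, T., Kothari, P., Novikov, G., & Steurer, D. 2020. Sparse PCA: Algorithms, adversarial perturbations and certificates. arXiv:2011.06585.

Feldman, V., Perkins, W., & Vempala, S. 2015. On the complexity of random satisfiability problems with planted solutions. *STOC*.

Jain, A., & Orlitsky, A. 2019. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.

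Jain, A., & Orlitsky, A. 2020. A general method for robust learning from batches. arXiv:2002.11099.

Jain, A., & Orlitsky, A. 2021. Robust density estimation from batches: The best things in life are (nearly) free. *ICML*.

Kamath, G., Majid, M., Moitra, A., Mouzakis, A., & Ullman, J. 2026. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.

Kothari, P., Mori, R., O'Donnell, R., & Witmer, D. 2017. Sum of squares lower bounds for refuting any CSP. *STOC*.

Krzakala, F., & Zdeborová, L. 2009. Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters*.

Kunisky, D., Wein, A., & Bandeira, A. 2019. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Massart, P., & Nédélec, É. 2006. Risk bounds for statistical learning. *Annals of Statistics*.

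Nesterov, Y. 1998. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*.

Qiao, M., & Valiant, G. 2017. Learning discrete distributions from untrusted batches. arXiv:1711.08113.

Steinhardt, J., Charikar, M., & Valiant, G. 2017. Resilience: A criterion for learning in the presence of arbitrary outliers. arXiv:1703.04940.

Vapnik, V., & Chervonenkis, A. 1974. *Theory of Pattern Recognition*.

## Appendix A. Proof of Theorem 2(b)

A function of the tuples has *degree at most $d$* if, for each value of their lengths, it is a sum of functions that each depend on at most $d$ entries. The lengths have the same law in both cases, so we condition on them.

Let $\chi(b)=(\mathbf 1\{b\in B_0\}-\alpha)/\sqrt{\alpha\bar\alpha}$. Given $B_0$, the likelihood ratio of the entries $(v_i)$ depends only on which of them lie in $B_0$. It therefore equals
$$\sum_Tc_T\prod_{i\in T}\chi(v_i),\qquad c_T=\mathbb E_{\rm planted}\prod_{i\in T}\chi(v_i),$$
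where $T$ ranges over sets of entry positions. The coefficients do not depend on $B_0$. Since $\chi^2\le q$, we have $c_T^2\le q^{|T|}$.

Because $P'$ is quiet, $c_T=0$ if $T$ meets some tuple in exactly one or two positions. It also vanishes if $T$ meets a tuple longer than $2\lambda$. A set $T$ of size $s$ with $c_T\ne0$ thus lies within $\lfloor s/3\rfloor$ tuples of length at most $2\lambda$. There are at most $D^{s/3}(2\lambda)^s$ such sets.

Now average over $B_0$. Under the null law, the terms for distinct $T$ are orthogonal, and those with $|T|>d$ are orthogonal to every function of degree at most $d$. The term for $T$ has squared norm $c_T^2\,\mathbb E\,\omega^{|T|}$, where
$$\omega=\frac{|B_0\cap B_0'|-\alpha^2m}{\alpha\bar\alpha m}$$
and $B_0'$ is an independent copy of $B_0$.

By Hoeffding's inequality for sampling without replacement, $\omega$ is sub-Gaussian with variance proxy $q/m$. So $\mathbb E|\omega|^s\le(\mathcal O(sq/m))^{s/2}$. The nonconstant terms of degree at most $d$ therefore have total squared norm at most
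$$\sum_{s=3}^d\Big(\mathcal O\big(\lambda q^{3/2}D^{1/3}\sqrt{d/m}\big)\Big)^s .$$

Since $m=\Theta(\lambda D/n)$, this is $o(1)$ whenever $d=o\big(D^{1/3}/(n\lambda q^3)\big)$. We have $D\ge k$, $\lambda q=\mathcal O(1/\epsilon)$ and $q^2=\mathcal O(1/\epsilon)$. Hence
$$\frac{D^{1/3}}{n\lambda q^3}=\Omega\Big(\frac{k^{1/3}\epsilon^2}n\Big)=\Omega(k^{11/60}),$$
and $d=k^{1/6}$ qualifies. The bound is uniform over the lengths, so the Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B. Noiseless classification

We prove the last statement of Theorem 4. Assign a variable $z(x)\in[0,1]$ to each of the distinct observations $x_1<x_2<\cdots$. By linear programming, find values with
$$\sum_i|z(x_{i+1})-z(x_i)|\le2k,\qquad \sum_{b\in B}\ \max_{(x,y)\in b}\Big|z(x)-\frac{1+y}2\Big|\le\beta m .$$
The program is feasible, since $z=(1+h^*)/2$ satisfies it.

For a uniform threshold $t\in[1/3,2/3]$, the sequence $z(x_i)$ crosses $t$ at most $6k$ times in expectation. Choose a threshold with at most $6k$ crossings, and label an observation $+1$ when $z(x)>t$. These labels extend to a classifier $\hat h\in\mathcal H_{3k+1}$.

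At most $3\beta m$ batches contribute $1/3$ or more to the second sum, and $\hat h$ is correct on every sample of the other batches. Its error set $E$ therefore satisfies $\bar p_G(E)=0$ for a large $G\subseteq B_G$. With the two labeled copies of $[0,1]$ placed side by side, $E\in\mathcal A_{9k}$. Applying (4) with $9k$ in place of $k$ gives $p(E)=\mathcal O(\xi_0)$. ∎
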